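# The Exact Trade-off Between Centers and Outliers in Fair Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair clustering asks that every cluster contain each protected group in a prescribed proportion. Constant-factor algorithms are known for fair $k$-median and $k$-means, even with overlapping groups. Once $z$ of the $n$ points may be discarded as outliers, the known algorithms for general proportions take exponential time. We determine how many centers and outliers a polynomial-time algorithm needs for this problem. First, we give a constant-factor approximation that opens $k$ centers and discards $2z-z^2/n$ points, up to rounding. With about $\kappa k$ centers, the number of discarded points falls to about $2z/(1+\sqrt{1-1/\kappa})$ or fewer. As in the case without outliers, fairness holds up to a small additive error. Second, we prove that our trade-off is optimal for every $\kappa$ and every outlier rate. Improving it is NP-hard, even on the real line, with two protected attributes, and with approximation factor $n^{1/4}$. Finally, we show that the second attribute is essential: for disjoint groups, fair $k$-median has an $O(\log(k+z))$-approximation with no extra centers or outliers.

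## 1 Introduction

Let $P$ be a set of $n$ points and $F$ a finite set of candidate centers in a metric space with distance $d$. Let $\mathcal G$ be a family of subsets of $P$, called *groups*, such that each point lies in at most $\Delta$ groups. For instance, recording age bracket and region gives $\Delta=2$. Each group $G$ has bounds $0\le\alpha_G\le\beta_G\le1$, and a cluster $C\subseteq P$ is **fair** if
$$\alpha_G|C|\le |C\cap G|\le\beta_G|C|\qquad\text{for all }G\in\mathcal G. \tag{1}$$
The task is to form $k$ fair clusters that minimize the sum of the $q$-th powers of the distances to their centers. The case $q=1$ is fair $k$-median, and $q=2$ is fair $k$-means. Bera et al. [2019] introduced this model and gave a constant-factor approximation that violates (1) by at most $4\Delta+3$ points.

In this paper we study **fair clustering with outliers**, in which up to $z$ points may be left out. A few corrupted records can dominate either objective. Removing them beforehand is unsafe, however, since a method that ignores the groups may remove most of a small minority. The remaining data may then have no fair clustering at all.

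The same issue blocks the standard algorithm, which computes centers without regard to fairness and then reassigns the points by a linear program (LP). Its analysis needs the unconstrained solution and the fair optimum to serve the same points. With outliers, they need not. To our knowledge, no polynomial-time approximation was known for the general problem, even with extra outliers.

We find the exact price of polynomial time. For $\kappa\ge1$ and the inlier rate $\tau=1-z/n\in(0,1)$, define
$$b(\kappa,\tau)=\frac{1-\kappa\sigma^2}{1-\sigma},\qquad\text{where }\ \sigma=\min\Big\{\tau,\ 1-\sqrt{1-1/\kappa}\Big\}. \tag{2}$$
**We prove the following results.**

- With $k$ centers, a constant approximation factor is possible if we discard $b(1,\tau)z=2z-z^2/n$ points, up to rounding (Theorem 1). With $\lceil\kappa k\rceil+1$ centers, $b(\kappa,\tau)z+2$ points suffice (Theorem 2). The approximation factors do not depend on the groups, their bounds, or $\kappa$.
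- For all fixed $\kappa$, $\tau$ and $\epsilon>0$, it is NP-hard to achieve even the factor $n^{1/4}$ with $\kappa k$ centers and $(b(\kappa,\tau)-\epsilon)z$ outliers (Theorem 3). This holds on the real line with $\Delta=2$.
- For $\Delta=1$, fair $k$-median has an $O(\log(k+z))$-approximation with $k$ centers and $z$ outliers, for any number of groups (Theorem 4).

**Remark 1.** When outliers are rare, $b(\kappa,\tau)$ is essentially $2/(1+\sqrt{1-1/\kappa})$. This equals $2$ at $\kappa=1$, about $1.54$ at $\kappa=1.1$, and about $1.17$ at $\kappa=2$. It exceeds $1$ for every $\kappa$, so no constant-factor increase in the number of centers restores the original outlier budget.

### 1.1 Related Works

**Fair clustering.** Chierichetti et al. [2017] introduced the problem for two groups. Bera et al. [2019] and Bercea et al. [2019] obtained constant factors for general bounds with additive violation. Song et al. [2025] solve a fair LP on many candidate centers and merge them afterwards, an order of steps that we also use. Cheng et al. [2026] give nearly matching bounds for fair $k$-means in fixed dimension. Dai et al. [2022] and Vakilian [2026] obtain exact fairness at a logarithmic loss through tree embeddings. The results cited here concern clustering all the points.

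**Clustering with outliers.** Charikar et al. [2001] gave bicriteria algorithms without fairness. Chen [2008] obtained the first true constant factor for $k$-median. Krishnaswamy et al. [2018] improved it and covered $k$-means.

**Both requirements together.** Dabas et al. [2023] and Jaiswal and Kumar [2023] reduce constrained clustering with outliers to the outlier-free problem. Their reductions are parameterized by $k$ and $z$, and take exponential time. Arutyunova et al. [2026] study fair $k$-center with outliers. Almanza et al. [2022] constrain the composition of the outliers instead of the clusters.

The closest result is that of Yang and Ding [2024] on sparse Wasserstein barycenters. In our terms, they treat disjoint groups of equal weight that must appear equally in every cluster. They obtain a fractional constant-factor solution with twice the outliers, by clustering a single group and intersecting two inlier sets. Our Lemma 2 sharpens this intersection argument. Our algorithm has to proceed differently, because under (1) no single group determines the others.

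## 2 Preliminaries

Throughout, $q\in\{1,2\}$ and $1\le z<n$. Several points may share a location.

**Definition 1 (Fair clustering with $z$ outliers).** A *clustering* consists of centers $S\subseteq F$ and disjoint clusters $C_c\subseteq P$ for $c\in S$. Points in no cluster are *outliers*. The cost is $\sum_{c\in S}\sum_{p\in C_c}d(p,c)^q$. The clustering has *violation* $\lambda$ if every cluster satisfies both inequalities of (1) up to an additive $\lambda$. We write $\mathtt{OPT}$ for the least cost with at most $k$ centers, at most $z$ outliers and violation $0$. We assume that such a clustering exists.

**Definition 2 (Fractional assignment).** An *assignment* to $S$ is a nonnegative matrix $x=(x_{pc})_{p\in P,c\in S}$ whose *usages* $s_p=\sum_c x_{pc}$ are at most $1$. Its *mass* is $\sum_p s_p$, and $\mathtt{Cost}(x)=\sum_{p,c}x_{pc}d(p,c)^q$. It is *fair* if
$$\alpha_G\sum_{p\in P}x_{pc}\le\sum_{p\in G}x_{pc}\le\beta_G\sum_{p\in P}x_{pc}\qquad\text{for all }c\in S,\ G\in\mathcal G.$$

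Nonnegative combinations of fair columns are fair. For fixed $S$, the cheapest fair assignment of a given mass can be found by an LP. The following claim turns it into a clustering, and is proved in Appendix A.

**Claim 1.** *From a fair assignment $x$ to $S$ with integer mass $t$, one can compute in polynomial time a clustering with centers $S$, exactly $n-t$ outliers, violation $4\Delta+4$, and cost at most $\mathtt{Cost}(x)$.*

**The problem without fairness.** In the *ordinary problem* we are given a multiset $X$ of clients and integers $K,M$. We must open at most $K$ centers of $F$ and serve $M$ clients at minimum cost. Its LP relaxation minimizes $\sum_{p\in X,c\in F}u_{pc}d(p,c)^q$ subject to
$$0\le u_{pc}\le y_c\le1,\qquad \sum_c u_{pc}\le1,\qquad \sum_c y_c\le K,\qquad \sum_{p,c}u_{pc}\ge M. \tag{3}$$

**Fact 1** [Krishnaswamy et al., 2018]. *Let $\rho=7.09$ if $q=1$, and $\rho=53.01$ if $q=2$.*

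*(a) The ordinary problem has a polynomial-time $\rho$-approximation algorithm $\mathcal A$.*

*(b) Some $K+1$ centers serve $M$ clients at cost at most $\rho$ times the optimum of (3).*

## 3 Our Reweighting Algorithm

The algorithm first computes a cheap fair assignment that is spread over the points as evenly as possible. Its usages then serve as weights for the ordinary problem. We will see that any mass served in the weighted instance can be served fairly by the same centers.

**The algorithm.** Fix a rational $\kappa\ge1$ and $\epsilon>0$. Put $b=b(\kappa,\tau)$ and $t=\lfloor n-bz-1/n\rfloor$. Since $1\le b\le1+\tau$, we have $0\le t<n-z$. Let $k'=k$ if $\kappa=1$, and $k'=\lceil\kappa k\rceil+1$ otherwise. For a guess $\Gamma$ of $\mathtt{OPT}$, perform three steps.

**(1)** Consider the fair assignments $x$ to $F$ of mass $n-z$ for which $\mathtt{Cost}(x)\le\Gamma$, and for which some $y\in[0,1]^F$ satisfies $x_{pc}\le y_c$ and $\sum_c y_c\le k$. Among them, find one whose usage vector $s$ minimizes $\sum_p s_p^2$. Skip the guess if there is none.

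**(2)** Let $X$ contain $\lfloor n^2s_p\rfloor$ copies of each point $p$. Run $\mathcal A$ on $X$ with $K=k'$ and $M=n^2t$, and let $S$ be the returned centers.

**(3)** Compute the cheapest fair assignment to $S$ of mass $t$, and round it by Claim 1.

We try $\Gamma=0$ and a geometric sequence of ratio $1+\epsilon$ that covers the range from the least positive $d(p,c)^q$ to $n\max d(p,c)^q$. We return the cheapest result. In the analysis we may therefore assume $\mathtt{OPT}\le\Gamma\le(1+\epsilon)\mathtt{OPT}$.

**Theorem 1.** *For $\kappa=1$, the algorithm returns a clustering with at most $k$ centers, at most $\lceil 2z-(z^2-1)/n\rceil\le2z$ outliers, violation $4\Delta+4$, and cost at most*
$$(1+\epsilon)\,(2+\rho^{1/q})^q\cdot\mathtt{OPT}.$$

For small $\epsilon$, the factor is below $9.1$ for $k$-median and below $87$ for $k$-means. The proof rests on two lemmas. Lemma 1 restores fairness without losing mass. Lemma 2 shows that the weights from Step (1) overlap substantially with the unknown optimal inliers.

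**Lemma 1.** *Let $x$ be a fair assignment to $F$ with usages $s$. Let $u$ be any assignment to $S$ with $\sum_c u_{pc}\le s_p$ for all $p$. Then there is a fair assignment $x'$ to $S$ with the same mass as $u$ and*
$$\mathtt{Cost}(x')^{1/q}\le2\,\mathtt{Cost}(x)^{1/q}+\mathtt{Cost}(u)^{1/q}.$$

*Proof.* Let $m_i=\sum_p x_{pi}$ for $i\in F$. For $p',p\in P$, $i\in F$ and $c\in S$, define
$$\mu(p',i,p,c)=\frac{x_{p'i}}{m_i}\cdot\frac{x_{pi}}{s_p}\cdot u_{pc},$$
with value $0$ if a denominator vanishes. Summing out two indices at a time gives
$$\sum_{p',i}\mu=u_{pc},\qquad \sum_{p',c}\mu\le x_{pi},\qquad \sum_{p,c}\mu\le x_{p'i}. \tag{4}$$
Set $x'_{p'c}=\sum_{i,p}\mu(p',i,p,c)$. Each column of $x'$ is a nonnegative combination of columns of $x$, so it is fair. By the first relation in (4), $x'$ has the same mass as $u$. By the third, the usage of $p'$ is at most $s_{p'}\le1$.

Finally, $d(p',c)\le d(p',i)+d(i,p)+d(p,c)$. Minkowski's inequality in $L_q(\mu)$, together with (4), gives the cost bound. ∎

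**Lemma 2.** *Step (1) is feasible. If $\kappa=1$, the instance of Step (2) has a solution of cost at most $n^2\,\mathtt{OPT}$.*

*Proof.* Let $P^*$ be the inliers of an optimal clustering. Scale that clustering by $(n-z)/|P^*|\le1$, and let $y$ indicate its centers. This is feasible for Step (1), and its usage vector satisfies $s^*\le\mathbf 1_{P^*}$.

The feasible usage vectors form a convex set, and $s$ is its point of least norm. Hence $\langle s,s^*-s\rangle\ge0$. For $\kappa=1$, the Cauchy–Schwarz inequality now gives
$$\sum_{p\in P^*}s_p\ \ge\ \langle s,s^*\rangle\ \ge\ \|s\|_2^2\ \ge\ \frac{(n-z)^2}{n}=n-bz.$$
So $X$ contains at least $n^2(n-bz)-n\ge n^2t$ copies of points of $P^*$. Serve $n^2t$ of them by their optimal centers. The cost bound follows because no point has more than $n^2$ copies. ∎

*Proof of Theorem 1.* Let $u_{pc}$ be the number of copies of $p$ that $\mathcal A$ assigns to $c$, divided by $n^2$. Then $u$ has mass $t$ and usages at most $s$. By Lemma 2, $\mathtt{Cost}(u)\le\rho\Gamma$. By Lemma 1, the LP in Step (3) has value at most $(2+\rho^{1/q})^q\,\Gamma$. Claim 1 completes the proof, since $n-t=\lceil bz+1/n\rceil$ and $bz=2z-z^2/n$. ∎

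We next show how extra centers reduce the number of outliers.

**Theorem 2.** *For $\kappa>1$, the algorithm returns a clustering with at most $\lceil\kappa k\rceil+1$ centers, at most $b(\kappa,\tau)z+2$ outliers, violation $4\Delta+4$, and cost at most*
$$(1+\epsilon)\,(2+\rho^{2/q})^q\cdot\mathtt{OPT}.$$

If we multiply the opening variables $y$ by $\kappa$, a point of weight $s_p$ can be served to the extent $\min\{1,\kappa s_p\}$. Lemma 3 bounds the resulting mass, and this is where formula (2) arises. Lemma 4 then replaces Lemma 2.

**Lemma 3.** *If $s\in[0,1]^P$ and $\sum_p s_p=\tau n$, then $\sum_p s_p\min\{1,\kappa s_p\}\ge n-bz$.*

*Proof.* Take $\sigma$ from (2). Let $T(\xi)=2\kappa\sigma\xi-\kappa\sigma^2$ be the tangent to $\kappa\xi^2$ at $\sigma$, so that $T(\xi)\le\kappa\xi^2$. We have $T(0)\le0$ and
$$T(1)=\kappa\big(1-(1-\sigma)^2\big)\le1,$$
with equality if $\sigma=1-\sqrt{1-1/\kappa}$. Thus also $T(\xi)\le\xi$ on $[0,1]$. The sum in the lemma is therefore at least $\sum_p T(s_p)=nT(\tau)$.

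If $\sigma=\tau$, then $T(\tau)=\kappa\tau^2=1-b(1-\tau)$. Otherwise $T$ passes through $(\sigma,\kappa\sigma^2)$ and $(1,1)$. Its slope is then $b$, and again $T(\tau)=1-b(1-\tau)$. ∎

**Lemma 4.** *If $\kappa>1$, the instance of Step (2) has a solution of cost at most $\rho n^2\Gamma$.*

*Proof.* Let $(x,y)$ be the solution from Step (1). Put $y'_c=\min\{1,\kappa y_c\}$, and assign each copy of $p$ to $c$ to the extent $\min\{\kappa,1/s_p\}\,x_{pc}$. By Lemma 3, the number of copies served is
$$\sum_p\lfloor n^2s_p\rfloor\min\{\kappa s_p,1\}\ \ge\ n^2(n-bz)-n\ \ge\ n^2t.$$
So this is a solution of (3) with $K=\lceil\kappa k\rceil$ and $M=n^2t$. Since $\lfloor n^2s_p\rfloor\min\{\kappa,1/s_p\}\le n^2$, its cost is at most $n^2\Gamma$. Now apply Fact 1(b). ∎

*Proof of Theorem 2.* Define $u$ as in the proof of Theorem 1. Lemma 4 gives $\mathtt{Cost}(u)\le\rho^2\Gamma$. Lemma 1 and Claim 1 give the stated cost and violation. The number of outliers is $\lceil bz+1/n\rceil\le bz+2$. ∎

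**Running time.** There are polynomially many guesses. Step (1) is a convex quadratic program, which can be solved exactly in polynomial time [Kozlov et al., 1980]. Step (2) has at most $n^3$ clients, and Step (3) takes polynomial time.

**Remark 2.** Before rounding, our solution is exactly fair. Up to that point, we use only that the fair columns form a polyhedral cone common to all centers. The fractional guarantees therefore extend to other homogeneous linear constraints, such as bounds on the ratio between two groups.

## 4 A Matching Lower Bound

We now show that the function $b$ cannot be improved anywhere, even if the guarantees on cost and fairness are relaxed drastically.

**Theorem 3.** *Fix rationals $\kappa\ge1$ and $\tau\in(0,1)$, and let $\epsilon>0$. There is $\eta>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns on every instance with $z=(1-\tau)n$ a clustering with*

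- *at most $(\kappa+\eta)k$ centers and at most $(b(\kappa,\tau)-\epsilon)z$ outliers, and*
- *violation $n^{1/4}$ and cost at most $n^{1/4}\cdot\mathtt{OPT}$.*

*This holds even if the points lie on the real line, the groups form two partitions of $P$, and $\alpha_G=\beta_G=|G|/n$ for every group.*

We reduce from the following problem.

**Fact 2** [Guruswami and Lee, 2018]. *For all integers $Q,\chi\ge2$ and every $\eta>0$, it is NP-hard to distinguish the following cases for a $Q\chi$-uniform hypergraph $(V,E)$.*

- *YES: $V$ has a $\chi$-coloring in which every hyperedge contains at least $Q-1$ vertices of every color.*
- *NO: every set of at least $\eta|V|$ vertices contains a hyperedge.*

Each vertex will become a large pile of points. To form a fair cluster, the pile needs a few scarce points, called keys, from each incident hyperedge. The two attributes are arranged in long cycles, so that doing without one key forces many other points to move.

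**Constants.** Choose a rational $\sigma=a/\chi\in(0,\tau]$ so close to the value in (2) that
$$\frac{1-\kappa\sigma^2}{1-\sigma}\ge b(\kappa,\tau)-\frac\epsilon2. \tag{5}$$
Then choose $0<\eta\le1-\sigma$ so small that
$$(\kappa+\eta)(\sigma+\eta)(\sigma+3\eta)+3\eta<\kappa\sigma^2+\frac\epsilon2(1-\sigma). \tag{6}$$
Put $Q=\lceil1/\eta\rceil$, $r=Q\chi$ and $\gamma=aQ+\chi$. Note that $\gamma/r\le\sigma+\eta\le1$.

Take an instance of Fact 2 with $V=\{1,\dots,N\}$. Taking disjoint copies preserves both cases. So we may assume that $N\ge1/\eta$, and that $\sigma N$ and $N_0=N(\tau-\sigma)/(1-\tau)$ are integers. For an integer $\Lambda$ fixed later, put
$$h=\Big\lceil\frac{2\Lambda r|E|N^2}{\eta}\Big\rceil,\qquad L=\Big\lceil\frac{2h\Lambda}{\eta}\Big\rceil,\qquad \ell=h|E|,\qquad U=\ell L.$$

**Groups.** The first attribute has groups $G_{e,i}$ and the second has groups $G'_{e,i}$, for $e\in E$ and $i\in\mathbb Z_h$. All lower and upper bounds equal $1/\ell$. Points come in the following types:

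- type $(e,i,+)$ belongs to $G_{e,i}$ and $G'_{e,i}$;
- type $(e,i,-)$ belongs to $G_{e,i+1}$ and $G'_{e,i}$.

Points of type $(e,0,+)$ are the *keys* of $e$.

**Points.** The *block* of a vertex $v$ has $L$ points of each type $(e,i,+)$ with $v\in e$, and $L$ points of each type $(e,i,-)$ with $v\notin e$. A *neutral block* has $L$ points of every type $(e,i,-)$. Every block has $U$ points, exactly $L$ in each group, so every block is fair.

Let $P$ consist of the $N$ vertex blocks and $N_0$ neutral blocks. Then $n=(N+N_0)U$ and every group has $n/\ell$ points. In particular $P$ itself is fair, and the instance is feasible.

**Locations.** Each hyperedge has $rL$ keys. Place $\gamma L$ of them at $0$ and the rest at $-h$. Place all other points of the block of $v$ at the integer $v$, and all neutral blocks at $N+1$. Let $F=\{-h,0,1,\dots,N+1\}$. Finally, set
$$k=\sigma N+1,\qquad z=(1-\sigma)NU=(1-\tau)n,\qquad \Gamma_0=r|E|LN^2.$$

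Lemmas 5 and 6 treat the two cases of Fact 2.

**Lemma 5.** *In the YES case, $\mathtt{OPT}\le\Gamma_0$.*

*Proof.* The $a$ largest color classes together contain a set $I$ of exactly $\sigma N$ vertices. Every hyperedge $e$ satisfies
$$|I\cap e|\le r-(\chi-a)(Q-1)\le\gamma.$$
Open centers at $I\cup\{N+1\}$. Assign to each center the points at its location. In addition, give each $v\in I$ exactly $L$ keys of every $e\ni v$, taken from location $0$. There are enough keys because $|I\cap e|\le\gamma$.

All clusters are fair, and they contain $(\sigma N+N_0)U=n-z$ points. At most $r|E|L$ points have positive cost, and each costs at most $N^2$. ∎

**Lemma 6.** *In the NO case, every clustering with at most $(\kappa+\eta)k$ centers, violation $\Lambda$ and cost at most $Z=\Lambda\Gamma_0$ has more than $(b(\kappa,\tau)-\epsilon)z$ outliers.*

*Proof.* Call an inlier *moved* if its center is at another location. At most $Z$ points are moved, and at most $Z/h$ are moved from $-h$. Let $C_v$ be the cluster at $v\in V$, which is empty if $v$ is not a center.

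Fix $e\in E$ and $v\in e$. Let $m_i^\pm$ be the number of points of type $(e,i,\pm)$ in $C_v$. The constraints for $G'_{e,i}$ and $G_{e,i}$ read
$$\Big|m_i^++m_i^--\frac{|C_v|}{\ell}\Big|\le\Lambda,\qquad \Big|m_i^++m_{i-1}^--\frac{|C_v|}{\ell}\Big|\le\Lambda.$$
Hence $|m_i^--m_{i-1}^-|\le2\Lambda$ for all $i$.

Location $v$ holds no point of any type $(e,i,-)$. Thus $\sum_i m_i^-\le Z$, and some $m_i^-$ is at most $Z/h$. Going around the cycle gives $m_0^-\le Z/h+2(h-1)\Lambda$. The number of keys of $e$ in $C_v$ therefore satisfies
$$m_0^+\ \ge\ \frac{|C_v|}{\ell}-\frac Zh-2h\Lambda.$$
The clusters $C_v$ together contain at most $\gamma L+Z/h$ keys of $e$. Summing over the $r$ vertices of $e$ and dividing by $rL$, we obtain
$$\frac1r\sum_{v\in e}\frac{|C_v|}{U}\ \le\ \frac\gamma r+\frac{2Z}{hL}+\frac{2h\Lambda}{L}\ \le\ \sigma+3\eta,$$
by the choice of $h$ and $L$. So the set $J=\{v\in V:|C_v|>(\sigma+3\eta)U\}$ contains no hyperedge, and $|J|<\eta N$.

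We now count the inliers. Each of them is in one of the following classes:

- moved points, at most $Z\le\eta hL/2\le U$;
- keys, at most $r|E|L=rU/h\le U$;
- points of neutral blocks, at most $N_0U$;
- unmoved points at locations in $J$, at most $\eta NU$;
- points in clusters $C_v$ with $v\notin J$, at most $(\kappa+\eta)k(\sigma+3\eta)U$.

Since $\eta N\ge1$, we have $k\le(\sigma+\eta)N$ and $2U\le2\eta NU$. By (6), there are fewer than $N_0U+\big(\kappa\sigma^2+\frac\epsilon2(1-\sigma)\big)NU$ inliers. The number of outliers thus exceeds
$$\Big(1-\kappa\sigma^2-\frac\epsilon2(1-\sigma)\Big)NU=\Big(\frac{1-\kappa\sigma^2}{1-\sigma}-\frac\epsilon2\Big)z,$$
and (5) completes the proof. ∎

*Proof of Theorem 3.* We have $n=(N+N_0)|E|hL\le C\Lambda^3|E|^3N^5$ for an integer $C$ that depends only on the fixed constants. Set $\Lambda=C|E|^3N^5$. Then the instance has polynomial size, and $n^{1/4}\le\Lambda$.

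Run the supposed algorithm. Accept if its output meets the bounds on centers and outliers, has violation $\Lambda$, and costs at most $\Lambda\Gamma_0$. By Lemma 5 we accept in the YES case, and by Lemma 6 we reject in the NO case. ∎

## 5 Improvement for Disjoint Groups

The cycles in Section 4 need two attributes. We now show that, for $k$-median, the barrier disappears with a single attribute.

Let $q=1$, and let the groups $G_1,\dots,G_m$ partition $P$. Points in no group can be collected in an extra group with bounds $0$ and $1$. Write
$$\mathbb B=\Big\{v\in\mathbb R^m:\ \alpha_j\le v_j\le\beta_j\text{ for all }j,\ \ \textstyle\sum_j v_j=1\Big\}.$$
We pass to a tree and run a dynamic program that records cluster sizes but not their compositions. Embedding only a preliminary set of centers follows Adamczyk et al. [2019]. Using $k+z$ such centers to absorb the outliers follows Yang and Ding [2024]. Vakilian [2026] also minimizes a one-dimensional lower bound on a tree, for pairwise fairness without outliers.

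**(1) Build an ultrametric.** Compute a constant-factor $(k+z)$-median solution $A\subseteq P\cup F$ for all of $P$, ignoring fairness [Arya et al., 2004]. For $u\in P\cup F$, let $a(u)$ be a nearest point of $A$ and let $r_u=d(u,A)$. Fakcharoenphol et al. [2004] give a random ultrametric $\delta_A\ge d$ on $A$ with $\mathbb E\,\delta_A\le O(\log(k+z))\,d$. For $u\ne u'$, define $\delta(u,u')$ as
$$\max\{\delta_A(a(u),a(u')),\ r_u,\ r_{u'}\},$$
rounded up to a power of two if it is positive. Then $\delta$ satisfies the ultrametric inequality, and $d\le3\delta$.

The balls of $\delta$ form a tree whose root is $P\cup F$ and whose leaves have diameter $0$. Let $D(R)$ be the diameter of a ball $R$, and let $R^\uparrow$ be its parent. Put $\mathrm{len}(R)=D(R^\uparrow)-D(R)$, which is at least $D(R^\uparrow)/2$. By telescoping,
$$\delta(p,c)=\sum_{R:\ c\in R,\ p\notin R}\mathrm{len}(R). \tag{7}$$

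**(2) Choose the centers.** For a ball $R$, a vector $V\in\mathbb R^m$ and a number $W\ge0$, define
$$\mathrm{imp}_R(V)=\sum_j\big(V_j-|G_j\cap R|\big)_+,\qquad \varphi_R(W)=\min_{V\in W\mathbb B}\mathrm{imp}_R(V).$$
Thus $\varphi_R(W)$ is the least mass that $R$ must import to host fair clusters of total size $W$. It can be computed by an LP.

A *load vector* is a map $w:F\to\mathbb Z_{\ge0}$ with at most $k$ nonzero entries, $n-z\le w(F)\le n$, and $\varphi_{\rm root}(w(F))=0$. Write $w(R)$ for the total load of the centers in $R$. Find a load vector that minimizes
$$\Psi(w)=\sum_{R\ne\mathrm{root}}D(R^\uparrow)\,\varphi_R(w(R)).$$
A dynamic program does this in polynomial time. Its states record a ball, the number of centers in it, and their total load, and it merges the children of a ball one at a time.

**(3) Assign the points.** Compute the cheapest fair assignment of mass $n-z$ to the support of $w$ under $d$, and round it by Claim 1.

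**Theorem 4.** *For $k$-median with disjoint groups, this algorithm returns a clustering with at most $k$ centers, at most $z$ outliers, violation $8$, and expected cost $O(\log(k+z))\cdot\mathtt{OPT}$.*

The proof needs two lemmas. Lemma 7 adjusts the compositions of the clusters inside one ball. Lemma 8 uses it to show that $\Psi$ captures the cost under $\delta$ up to a constant. A *profile* gives a vector $v_c\in w_c\mathbb B$ to each center $c$ with $w_c>0$. We abbreviate $\mathrm{imp}_R(v)=\mathrm{imp}_R(\sum_{c\in R}v_c)$.

**Lemma 7.** *For every profile $v$ and ball $R$, there is a profile $v'$ that differs from $v$ only inside $R$ and satisfies*
$$\mathrm{imp}_R(v')=\varphi_R(w(R)),\qquad \sum_c\|v'_c-v_c\|_1\le5\,\mathrm{imp}_R(v).$$

*Proof.* Among the profiles that agree with $v$ outside $R$, let $v'$ minimize
$$f(v')=\sum_c\|v'_c-v_c\|_1+5\,\mathrm{imp}_R(v').$$
The distance bound follows from $f(v')\le f(v)$. Put $V=\sum_{c\in R}v'_c$, $W=w(R)$ and $n_j=|G_j\cap R|$, and suppose that $\mathrm{imp}_R(V)>\varphi_R(W)$.

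Some index $i$ has $V_i>\max\{n_i,\alpha_iW\}$, since otherwise every term of $\mathrm{imp}_R(V)$ is as small as possible. Likewise, some index $j$ has $V_j<\min\{n_j,\beta_jW\}$. Otherwise every term of $\sum_j\min\{V_j,n_j\}=W-\mathrm{imp}_R(V)$ is as large as possible.

Write $\bar v_c=v'_c/w_c$. There are centers $c,c'\in R$ with $\bar v_c(i)>\alpha_i$ and $\bar v_{c'}(j)<\beta_j$. If one center in $R$ has both properties, shift a small amount $\theta>0$ from coordinate $i$ to coordinate $j$ at that center.

Otherwise $\bar v_c(i)>\bar v_{c'}(i)$ and $\bar v_c(j)>\bar v_{c'}(j)$. Both vectors sum to $1$, so a third index $l$ has $\bar v_c(l)<\bar v_{c'}(l)$. Shift $\theta$ from $i$ to $l$ at $c$, and from $l$ to $j$ at $c'$.

In both cases the result is a profile when $\theta$ is small. The first term of $f$ grows by at most $4\theta$ and the second falls by $5\theta$, a contradiction. ∎

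**Lemma 8.** *(a) The cluster sizes of an optimal clustering form a load vector $w^*$, and its cost under $\delta$ is at least $\Psi(w^*)/2$.*

*(b) Every load vector $w$ admits a fair assignment with column sums $w$ whose cost under $\delta$ is at most $6\Psi(w)$.*

*Proof.* (a) The clusters centered in $R$ together have their group counts in $w^*(R)\mathbb B$. So they contain at least $\varphi_R(w^*(R))$ points from outside $R$. At the root this gives $\varphi_{\rm root}(w^*(F))=0$. Summing over the other balls with (7) gives the cost bound.

(b) Start with a profile that attains $\varphi_R(w(R))$ at every leaf $R$. Apply Lemma 7 to the other balls from the bottom up. When a ball $R'$ is reached, each child $R$ has import $\varphi_R(w(R))$. The import of $R'$ is at most the sum of these. So the step at $R'$ changes the profile by at most $5\sum_{R:R^\uparrow=R'}\varphi_R(w(R))$ in $\ell_1$.

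Let $v$ be the final profile. The import of a ball $R$ exceeds $\varphi_R(w(R))$ by at most the total change made to its centers at its proper ancestors. For a center $c\in R'$, the lengths of the balls $R$ with $c\in R\subsetneq R'$ sum to $D(R')$. Therefore
$$\sum_{R\ne\mathrm{root}}\mathrm{len}(R)\,\mathrm{imp}_R(v)\ \le\ \Psi(w)+5\sum_{R'}D(R')\sum_{R:R^\uparrow=R'}\varphi_R(w(R))\ =\ 6\Psi(w).$$

For each group $j$, match its points fractionally to the demands $v_c(j)$ from the bottom up, matching as much as possible inside each ball. The demand of $R$ that is served from outside $R$ is then exactly $\mathrm{imp}_R(v)$. All demand is served because the root has import $0$. By (7), the cost of this assignment is the left-hand side above. ∎

*Proof of Theorem 4.* The optimal centers together with the optimal outliers form a $(k+z)$-median solution of cost at most $\mathtt{OPT}$. Hence $\sum_{p\in P}r_p=O(\mathtt{OPT})$.

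For any $p\in P$ and $c\in F$, we have $r_c\le d(p,c)+r_p$ and $d(a(p),a(c))\le2(d(p,c)+r_p)$. Thus
$$\mathbb E\,\delta(p,c)\le O(\log(k+z))\,(d(p,c)+r_p).$$
So the optimal clustering has expected cost $O(\log(k+z))\,\mathtt{OPT}$ under $\delta$. By Lemma 8(a), the same bound holds for $\mathbb E\,\Psi(w)$.

Scale the assignment of Lemma 8(b) down to mass $n-z$. Since $d\le3\delta$, the LP in Step (3) has value at most $18\Psi(w)$. Claim 1 with $\Delta=1$ completes the proof. ∎

## 6 Conclusions

For fair $k$-median and $k$-means with overlapping groups, the function $b(\kappa,\tau)$ is a sharp threshold. At the threshold a constant approximation factor is available, and below it even the factor $n^{1/4}$ is NP-hard to achieve. Some questions remain. Our lower bound uses attributes with many values, so it does not cover a bounded number of groups. It also does not apply when the proportions may be violated by a constant relative error. For disjoint groups with arbitrary bounds, we leave open whether the logarithm in Theorem 4 can be replaced by an absolute constant.

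## A The Proof of Claim 1

We adapt the iterative rounding of Beck and Fiala [1981] and Bera et al. [2019] so that it preserves the number of outliers.

Add a cost-free variable $x_{p\perp}=1-\sum_{c\in S}x_{pc}$ for each point $p$. The variables of each point now sum to $1$, and $\sum_p x_{p\perp}=n-t$ is an integer. For $c\in S$ and $G\in\mathcal G\cup\{P\}$, call the sum $\sum_{p\in G}x_{pc}$ *active* if it contains at least $2\Delta+3$ fractional variables.

Suppose that fractional variables remain. Let $f_S$ and $f_\perp$ count those with second index in $S$ and equal to $\perp$, respectively. Then $f_S>0$. Keep the integral variables fixed, and require the following sums to stay unchanged.

- The sum for each point that has a fractional variable. Such a point has at least two, so there are at most $(f_S+f_\perp)/2$ of these equations.
- The sum $\sum_p x_{p\perp}$, if $f_\perp>0$. In that case $f_\perp\ge2$, so this adds at most $f_\perp/2$ equations.
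- The active sums. Each variable occurs in at most $\Delta+1$ of them, so there are at most $(\Delta+1)f_S/(2\Delta+3)<f_S/2$.

There are fewer equations than fractional variables, so some nonzero direction preserves them all. Orient it so that the cost does not increase, and move until another variable becomes integral. Repeating this step yields, in polynomial time, a clustering with $n-t$ outliers and cost at most $\mathtt{Cost}(x)$.

A sum is unchanged while it is active, and afterwards it changes by at most $2\Delta+2$. Thus both $|C_c\cap G|$ and $|C_c|$ are within $2\Delta+2$ of their original fractional values. Those values satisfy (1), and $\alpha_G,\beta_G\le1$, so the violation is at most $4\Delta+4$. ∎
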